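# On the Collapse of Scrambling in High-Dimensional Randomly Initialized Recurrent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatziafratis, Panageas, Sanford and Stavroulakis proved that a randomly initialized ReLU recurrent network with a scalar state is Li–Yorke chaotic with probability bounded below independently of its width. They left the high-dimensional case open. We show that for the standard ReLU recurrent network with $N$ neurons and Gaussian weights, the picture is reversed. With overwhelming probability, at every weight variance including He's, *all* nonvanishing trajectories of the autonomous network enter one cone of angle $O(N^{-c})$ and stay there forever. Scrambling at any fixed small angle has probability $e^{-\Theta(N)}$. The exponential growth rate of the number of linear regions is at most $N^{1-c}$, while designed weights achieve a rate of order $N$.

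The upper bounds follow from one theorem: after a burn-in, the infinite-width Gaussian description holds simultaneously for all initial states, all input sequences and all times. The proof combines a Gordon-type comparison for a matrix reused across time with an inequality showing that a ReLU followed by normalization strictly reduces Gaussian width.

## 1 Introduction

A recurrent neural network (RNN) applies the same weights at every step, so a randomly initialized RNN is one random map iterated indefinitely. Most of what we know about such maps comes from mean-field theory, which fixes a few inputs and a time horizon and then sends the width to infinity [Poole et al., 2016; Yang, 2019]. Chaos in the sense of Li and Yorke [1975] is invisible in that limit. It concerns infinite time, and it can live on a null set of initial states that depends on the weights.

Chatziafratis et al. [2022] showed that such chaos does occur at initialization. Their network has a state in $[0,1]$, a wide ReLU layer with one-sided biases, and a clipped output. Under He initialization [He et al., 2015] it folds the interval over itself with constant probability, whatever the width. In the RNNs used in practice, however, the state has as many coordinates as the network has neurons. They explored this case numerically and posed its analysis as an open problem.

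> *Does the scrambling found in one dimension survive in a standard high-dimensional ReLU RNN?*

We prove that it does not, at any angular scale above an inverse power of the width.

### 1.1 Two Motivating Questions

**Exceptional Trajectories.** At infinite width, the angle between two fixed inputs of a ReLU network decays like $3\pi/t$ [Hayou et al., 2019]. The decay is only polynomial because the network is critical: to first order it neither contracts nor expands small angles. By homogeneity, this is so at every weight variance. Meanwhile a Gaussian matrix stretches some directions twice as much as typical ones, and an initial state has $N$ coordinates with which to exploit this.

> *Can carefully chosen initial states avoid the collapse of typical ones?*

**Expressivity from Shared Weights.** With independent layers, the mean number of linear regions along a line is roughly proportional to the number of neurons [Hanin and Rolnick, 2019]. Chatziafratis et al. [2022] showed that in one dimension, sharing the weights restores exponential growth with constant probability.

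> *Does weight sharing give a random network a constant amount of expressivity per neuron and per step?*

The answer to both questions is no.

## 2 Our Main Results

Throughout, $c$ and $C$ denote positive absolute constants, $N$ is sufficiently large, and $z_+=\mathrm{ReLU}(z)$.

**Definition 2.1** (Standard RNN). Let $0\le m\le\sqrt N$. Let $W\in\mathbb R^{N\times N}$ and $V\in\mathbb R^{N\times m}$ have independent $\mathcal N(0,1/N)$ entries, and put $M=[W\ V]$. Given a gain $\sigma>0$, an initial state $h_0\in\mathbb R^N$ and inputs $x_t\in\mathbb R^m$, the trajectory is
$$h_{t+1}=(\sigma Wh_t+Vx_t)_+=(Mv_t)_+,\qquad v_t=(\sigma h_t,x_t).$$

He initialization is $\sigma^2=2$ and Xavier initialization is $\sigma^2=1$. A centered Gaussian bias of any variance is a constant input. Initial states and inputs may depend on $M$ in any way.

Without input, the direction of $h_t$ evolves autonomously and does not depend on $\sigma$. It determines the activation pattern and the label given by any linear readout. We therefore measure scrambling by the angle $\angle$ between states.

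**Definition 2.2** (Scrambled Set). A set of initial states is *$\varepsilon$-scrambled* if its trajectories never reach $0$ and any two distinct ones satisfy
$$\liminf_{t\to\infty}\angle(h_t,h'_t)=0,\qquad \limsup_{t\to\infty}\angle(h_t,h'_t)\ge\varepsilon .$$

**Theorem 2.3** (Collapse of All Trajectories). *With probability at least $1-e^{-\sqrt N}$, the following hold for all $\sigma>0$ and all pairs of trajectories.*

*(a) Without input, if $s,s'\ge t\ge1$ and $h_s,h'_{s'}\neq0$, then*
$$\angle(h_s,h'_{s'})\le C\,(t^{-1/2}+N^{-c}).$$

*(b) With a common constant input $x\ne0$, we have $\limsup_t\angle(h_t,h'_t)\le CN^{-c}$.*

The width-independent probability of the scalar model becomes exponentially small.

**Theorem 2.4** (Probability of Scrambling). *For each $\varepsilon\in(0,1/16]$ there is $c_\varepsilon>0$ such that, for large $N$, the network without input satisfies*
$$c\,8^{-N}\le\Pr[\text{there is an uncountable $\varepsilon$-scrambled set}]\le e^{-c_\varepsilon N}.$$
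*Moreover, outside an event of probability $e^{-c_\varepsilon N}$, no weight matrix within operator distance $c_\varepsilon$ of $M$ has an $\varepsilon$-scrambled pair, for any gain and any constant input.*

Both upper bounds come from a statement that allows arbitrary inputs. For $z,z'\in\mathbb R^N$, let $\mu(z,z')$ be the empirical law of the $N$ points $\sqrt N(z_i,z'_i)$. Let $\gamma_q$ be the law of two standard Gaussians with correlation $q$, and let $d_2$ be the quadratic Wasserstein distance.

**Theorem 2.5** (Mean-Field Theory for Every Trajectory). *With probability at least $1-e^{-\sqrt N}$ the following holds. Take any two trajectories, with any gains and inputs, and any times $s,s'\ge t\ge 1$ with $v_s,v'_{s'}\ne0$. Then $u=v_s/\|v_s\|$ and $u'=v'_{s'}/\|v'_{s'}\|$ satisfy*
$$d_2\big(\mu(Mu,Mu'),\gamma_{u\cdot u'}\big)\le C\,(t^{-1}+N^{-c}).$$
*On the same event:*

*(a) (Norms) Every trajectory satisfies $\big|\,\|h_{t+1}\|-\|v_t\|/\sqrt2\,\big|\le C(t^{-1}+N^{-c})\|v_t\|$ for all $t\ge1$.*

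*(b) (Linear regions) Let $\mathcal R_t$ be the number of activation patterns of $(h_1,\dots,h_t)$ as the initial state and all inputs vary. Then $\limsup_t t^{-1}\log\mathcal R_t\le N^{1-c}$.*

Thus $M$ acts on everything the network can reach as if it had been freshly sampled.

Part (a) gives the phase diagram outside a window $|\sigma^2-2|=O(N^{-c})$. Below the window, every trajectory without input tends to $0$. Above it, every trajectory is eventually zero or tends to infinity, whatever the inputs. On both sides, the network without input has no Li–Yorke chaos on any compact invariant subset of $\mathbb R^N$.

In part (b), $\mathcal R_t$ bounds the number of linear regions of the unrolled network. Designed weights achieve the rate $\lfloor N/3\rfloor\log2$ (Section 4.1).

We do not decide whether scrambling occurs at angles below $N^{-c}$, or among the norms inside the window. The dynamics within the cone is not trivial, so Theorem 2.3 cannot be proved by exhibiting a contraction.

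**Proposition 2.6.** *With probability tending to one, the map $u\mapsto (Wu)_+/\|(Wu)_+\|$ has no Lyapunov stable fixed point.* (Proof in Appendix A.3.)

**Techniques.** The set of states reachable after $T$ steps shrinks as $T$ grows. It therefore suffices to rule out bad trajectory segments of length $T$. We regard a segment as a solution of a system $Mu_t=z_t$ and compare it with a decoupled system. There, a pre-activation can deviate from a Gaussian vector only as far as the preceding state correlates with an independent Gaussian field. A pointwise inequality shows that each normalized ReLU reduces this correlation from $w$ to about $w-cw^2$. The loss is of second order, as criticality requires, but it drives the correlation down to $O(1/T)$.

### 2.1 Further Related Works

The ReLU angle map is due to Cho and Saul [2009]. Yang [2019] justified the infinite-width recursion for shared weights, with fixed inputs and a fixed horizon. Dong et al. [2022] found the threshold $\sigma^2=2$ in that limit. Angle estimates that are uniform over inputs are known for independent layers of increasing width [Hand and Voroninski, 2018; Daskalakis et al., 2020]. Those arguments take a union bound over an input space of smaller dimension than the layer, whereas our matrix is square and reused.

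Berlyand et al. [2026] study fixed points and stability thresholds of random autoencoders. Mean-field theory predicts chaotic phases for saturating units and for networks with strong mean inhibition [Sompolinsky et al., 1988; Kadmon and Sompolinsky, 2015]. Those models are outside Definition 2.1.

Our comparison lemma is a matrix form of the inequality of Gordon [1985]. The closest earlier result is the asymptotic matrix Gordon inequality on Gram shells in [MG, 2026], which removes the antisymmetric part of the overlap by the synchronization of Panchenko [2018]. We need a polynomial error and no Gram constraint on the dual variable, so we give a separate, elementary proof. It borrows the adaptive choice of interpolation from Barbier and Macris [2019], concentration at a contact point from Mourrat [2021], and one identity of Ghirlanda and Guerra [1998].

## 3 Preliminaries

**Notation.** Put $n=N+m$ and $z_-=(-z)_+$. Norms are Euclidean for vectors and operator norms for matrices. A dot denotes the Euclidean or Frobenius inner product. We use two properties of $d_2$:

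- $d_2(\mu(z,z'),\mu(g,g'))\le\|z-g\|+\|z'-g'\|$.
- The $L^2$ norms of a $1$-Lipschitz function under two laws differ by at most the $d_2$ distance between the laws.

**Chains.** A unit vector $u\in\mathbb R^n$ *follows* $z\in\mathbb R^N$ if its first $N$ coordinates form a nonnegative multiple of $z_+$. Its last $m$ coordinates, the *input part*, are unrestricted. A *chain* of length $T$ is a sequence of unit vectors $u_1,\dots,u_T$ in which $u_{t+1}$ follows $Mu_t$.

Let $S_T(M)$ be the set of last elements of such chains. Then $S_{T+1}(M)\subseteq S_T(M)$, and on any trajectory
$$t\ge T,\ v_t\ne0\quad\Longrightarrow\quad v_t/\|v_t\|\in S_T(M).\tag{1}$$
Indeed, consecutive nonzero $v_s$ form a chain after normalization. If $v_s=0\ne v_{s+1}$, then the normalized $v_{s+1}$ follows every vector, so the chain extends backwards as far as needed.

**Gaussian Facts.** The following are standard.

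- **(G1)** A $k\times l$ matrix with independent $\mathcal N(0,1/N)$ entries has expected norm at most $(\sqrt k+\sqrt l)/\sqrt N$.
- **(G2)** An $L$-Lipschitz function of independent $\mathcal N(0,1/N)$ variables exceeds its mean by $s$ with probability at most $e^{-Ns^2/2L^2}$. The maximum of $k$ centered such functions has mean at most $L\sqrt{2\log k/N}$.
- **(G3)** Let $X_s$ be a centered Gaussian vector whose covariance $\Sigma_s$ is affine in $s$, and let $f$ be smooth with bounded second derivatives. Then $\frac{d}{ds}\mathbb Ef(X_s)=\frac12\Sigma_s'\cdot\mathbb E\nabla^2f(X_s)$.
- **(G4)** Let $g$ be a standard Gaussian vector, and let $X$ be a smooth vector field that is bounded together with its derivatives. Then
$$\mathbb E\,(g\cdot X(g)-\operatorname{div}X(g))^2=\mathbb E\|X(g)\|^2+\mathbb E\operatorname{tr}\big(\nabla X(g)^2\big).$$

## 4 Rarity of Chaos and Collapse of Trajectories

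We start with the example that gives the lower bound in Theorem 2.4, and then prove the upper bounds.

### 4.1 A Triangular Wave on Three Neurons

We use a homogeneous version of the triangle map of Telgarsky [2016]. Let
$$B_0=\begin{pmatrix}1&0&0\\-10&8&-16\\-12&8&-16\end{pmatrix}.$$
Consider the states $(1,\,y+w+2,\,y_+)$ with $(y,w)$ in the unit ball of the norm $\max(|y|,16|w|)$. If a matrix $B$ close to $B_0$ sends this state to $(b_1,b_2,b_3)$, put $y'=b_3/b_1$ and $w'=(b_2-b_3)/b_1-2$. Whenever $(y',w')$ lies in the ball, the next state is a positive multiple of $(1,\,y'+w'+2,\,y'_+)$.

For $B$ in a small neighborhood of $B_0$,
$$y'=4-8|y|+8w+e_1(y,w),\qquad w'=e_2(y,w),$$
where $e_1,e_2$ have sup norms and Lipschitz constants at most $1/100$.

Given signs $(s_t)_{t\ge0}$, define a map on sequences in the ball by
$$\hat y_t=\frac{s_t}{8}\big(4+8w_t+e_1(y_t,w_t)-y_{t+1}\big),\qquad \hat w_0=0,\qquad \hat w_{t+1}=e_2(y_t,w_t).$$
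This map preserves the ball, satisfies $s_t\hat y_t\ge1/4$, and is a $\frac12$-contraction in the sup norm. Its fixed point is therefore an orbit with $s_ty_t\ge1/4$ for all $t$.

Coordinate $t$ of the map depends only on coordinates $t-1,t,t+1$. So if two sign sequences agree on $[t-j,t+j]$, their orbits are within $2^{1-j}$ at time $t$. If they disagree at $t$, one state has third coordinate $0$, while the other has third coordinate at least $1/4$ and norm at most $4$. Their angle is then at least $1/16$.

For $\alpha\in\{\pm1\}^{\mathbb N}$, concatenate over $j=1,2,\dots$ the blocks consisting of $j$ plus signs followed by $\alpha_1,\dots,\alpha_j$. Two distinct such sequences agree on arbitrarily long intervals and disagree infinitely often. This gives an uncountable $\frac1{16}$-scrambled set.

The upper left $3\times3$ block of $\sqrt N\,W$ lies in our neighborhood of $B_0$ with constant probability. Independently, all other entries of the first three columns are negative with probability $8^{3-N}$. On these two events the remaining neurons stay silent along the orbits above. This proves the lower bound in Theorem 2.4.

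The third neuron realizes every on-off sequence. Hence a block diagonal matrix with $\lfloor N/3\rfloor$ copies of $B_0$ has $\mathcal R_t\ge2^{\lfloor N/3\rfloor t}$.

### 4.2 Mean-Field Theory for Every Chain

**Theorem 4.1.** *There is an absolute constant $c_0\in(0,1/20]$ with the following property. For $1\le T\le N^{c_0}$, with probability at least $1-2e^{-N/(3T^6)}$, we have $\|M\|\le3$, and every matrix $M'$ with $\|M'-M\|\le T^{-3}$ satisfies*
$$d_2\big(\mu(M'u,M'u'),\gamma_{u\cdot u'}\big)\le \frac{360}{T}\qquad\text{for all }u,u'\in S_T(M').\tag{2}$$

We need two lemmas. In both, $G\in\mathbb R^{N\times p}$ and $H\in\mathbb R^{n\times p}$ are independent matrices with independent $\mathcal N(0,1/N)$ entries, and $p\le N$. For $U\in\mathbb R^{n\times p}$, let $g_t(U)$ be column $t$ of $G(U^\top U)^{1/2}$.

**Lemma 4.2** (Comparison for Shared Weights). *Let $a_1,\dots,a_p\in[0,1]$. Let $\mathcal A$ be a nonempty deterministic set of pairs $(U,Z)\in\mathbb R^{n\times p}\times\mathbb R^{N\times p}$ whose columns satisfy $\|u_t\|=1$ and $\|z_t\|\le4$. Then*
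$$\mathbb E\inf_{\mathcal A}\sum_ta_t\|Mu_t-z_t\|\ \ge\ \mathbb E\inf_{\mathcal A}\sum_ta_t\big(\|g_t(U)-z_t\|-\|H^\top u_t\|\big)-Cp^CN^{-c}.$$

The proof is in Appendix A.1.

For the second lemma, split $H$ into its first $N$ rows $H_0$ and its last $m$ rows $H_1$. Put $\Gamma=[G\ H_0]$ and
$$\zeta=\|H_1\|+\sup_{\|\alpha\|=\|\alpha'\|=1}d_2\big(\mu(\Gamma\alpha,\Gamma\alpha'),\gamma_{\alpha\cdot\alpha'}\big).$$
Note that $\|H\|\le1+\zeta$. A routine net argument (Appendix A.2) gives
$$\mathbb E\zeta\le C\sqrt p\,N^{-1/4}.\tag{3}$$

**Lemma 4.3** (A Normalized ReLU Reduces Width). *Suppose that $\zeta\le1/4$. Let $g=G\alpha$ with $\|\alpha\|=1$, let $z\in\mathbb R^N$ be arbitrary, and let $u$ follow $z$. Then*
$$\|z-g\|\ \ge\ \|H^\top u\|+\frac{\|H^\top u\|^2}{80}-4\sqrt\zeta .$$

*Proof.* Let $\hat z=z_+/\|z_+\|$ and $w=\|H_0^\top\hat z\|$, with $w=0$ if $z_+=0$. Then $\|H^\top u\|\le w+\zeta$. Since $2\zeta\le\sqrt\zeta$, it suffices to prove that $w\le1$ and
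$$\|z-g\|\ge w+w^2/80-3\sqrt\zeta.\tag{4}$$

We may assume $w>0$. Choose a unit vector $\alpha'$ such that $g'=H_0\alpha'$ satisfies $g'\cdot\hat z=w$. Write
$$(g\cdot\hat z,\ w)=\rho(\cos\varphi,\sin\varphi),\qquad \rho>0,\quad\varphi\in(0,\pi),$$
and put $f=g\cos\varphi+g'\sin\varphi$. By the definition of $\zeta$, we have $d_2(\mu(g,f),\gamma_{\cos\varphi})\le\zeta$.

Let $I$ be the support of $\hat z$ and let $\lambda=\|z_+\|$. Since $z=\lambda\hat z$ on $I$ and $z\le0$ off $I$,
$$\|z-g\|^2\ge\lambda^2-2\lambda\,g\cdot\hat z+\sum_{i\in I}g_i^2+\sum_{i\notin I}(g_i)_+^2\ge\|g_+\|^2+\sum_{i\in I}(g_i)_-^2-(g\cdot\hat z)^2 .$$
Since $\hat z$ is a nonnegative unit vector supported on $I$, and $f\cdot\hat z=\rho>0$,
$$(g\cdot\hat z)^2+w^2=\rho^2\le\sum_{i\in I}(f_i)_+^2 .$$
In particular $\rho\le\|f_+\|\le1/\sqrt2+\zeta\le1$, so $w\le\sin\varphi\le1$. Combining the two displays gives
$$\|z-g\|^2-w^2\ \ge\ \|g_+\|^2-\sum_{i\in I}\big[(f_i)_+^2-(g_i)_-^2\big]\ \ge\ \|g_+\|^2-\|f_+\|^2+\|\min(f_+,g_-)\|^2.\tag{5}$$

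The right side involves neither $I$ nor $\lambda$. Each of its three squared norms is within $3\zeta$ of its Gaussian value. The first two Gaussian values are $1/2$, and they cancel. In polar coordinates, the third is
$$\frac1\pi\int_0^\varphi\min\big(\sin\tau,\sin(\varphi-\tau)\big)^2\,d\tau=\frac{\varphi-\sin\varphi}{2\pi}\ge\frac{\sin^3\varphi}{12\pi}\ge\frac{w^3}{12\pi}.$$
Hence
$$\|z-g\|^2+9\zeta\ge w^2+\frac{w^3}{12\pi}\ge\Big(w+\frac{w^2}{80}\Big)^2,$$
which gives (4). ∎

*Proof Sketch of Theorem 4.1.* There are three obstacles.

1. (Shared randomness) Every state of a chain depends on $M$. Lemma 4.2 removes this dependence.
2. (Normalization) A chain may pass through a state where $(Mu)_+$ is small, and normalizing then magnifies errors. Lemma 4.3 holds however small $\|z_+\|$ is.
3. (Criticality) The leading terms in (5) cancel, so there is no geometric decay. We accumulate the quadratic gain by giving time $t$ a weight proportional to $t^2$.

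*Proof of Theorem 4.1.* Take $p=2T$. Let $\mathcal A$ consist of all pairs of sequences $(u_t,z_t)_{t\le T}$ and $(u'_t,z'_t)_{t\le T}$ such that:

- the norm constraints of Lemma 4.2 hold;
- $u_{t+1}$ follows $z_t$, and $u'_{t+1}$ follows $z'_t$;
- $d_2(\mu(z_T,z'_T),\gamma_{u_T\cdot u'_T})>360/T$.

This set does not depend on $M$. If $\|M'\|\le4$ and $M'$ violates (2), then $M'U=Z$ for some $(U,Z)\in\mathcal A$. Also $\Pr[\|M\|>3]\le e^{-N/3}$ by (G1) and (G2). We may therefore assume that $\mathcal A$ is nonempty. Give both columns at time $t$ the weight $a_t=(t/T)^2$.

Fix an element of $\mathcal A$ and suppose $\zeta\le1/4$. For the first sequence write $r_t=\|g_t(U)-z_t\|$ and $w_t=\|H^\top u_t\|$, and use primes for the second. The columns of $(U^\top U)^{1/2}$ are unit vectors with the same inner products as the columns of $U$. Consequently
$$r_T+r'_T\ge360/T-\zeta,$$
and Lemma 4.3 gives $r_t\ge w_{t+1}+w_{t+1}^2/80-4\sqrt\zeta$ for $t<T$. Therefore
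$$\sum_{t\le T}t^2(r_t-w_t)\ge T^2r_T-w_1+\sum_{t<T}\Big[\frac{t^2w_{t+1}^2}{80}-(2t+1)w_{t+1}\Big]-4T^3\sqrt\zeta .$$
Each bracket is at least $-20(2t+1)^2/t^2\ge-180$, and $w_1\le1+\zeta$. Adding the same bound for the second sequence and dividing by $T^2$, we get
$$\sum_{t\le T}a_t(r_t-w_t+r'_t-w'_t)\ge\frac{358}{T^2}-CT(\sqrt\zeta+\zeta).$$
For large $C$ this also holds when $\zeta>1/4$, because the left side is always at least $-2T(1+\zeta)$.

Let $D(M)$ be the infimum on the left side of Lemma 4.2. By that lemma and (3), $\mathbb ED(M)\ge300/T^2$ for $T\le N^{c_0}$, provided $c_0$ is small enough. The function $D$ is $2T$-Lipschitz in the operator norm. By (G2),
$$\Pr[D(M)\le2/T^2]\le e^{-N/T^6}.$$
Suppose that $D(M)>2/T^2$ and $\|M\|\le3$. Then every $M'$ within $T^{-3}$ of $M$ has $D(M')>0$ and $\|M'\|\le4$, so it satisfies (2). ∎

### 4.3 Collapse and Loss of Expressivity

In the next two lemmas, $M$ is any matrix satisfying (2) for some $T\ge1440$, and $\delta=360/T\le1/4$.

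**Lemma 4.4.** *If $u,u'\in S_T(M)$ and $\theta=\angle(u,u')$, then*
$$\Big|\|(Mu)_+\|-\tfrac1{\sqrt2}\Big|\le\delta,\qquad \angle\big((Mu)_+,(Mu')_+\big)\le\theta-\frac{\theta^2}{\pi^3}+6\delta .$$

*Proof.* Couple $(Z,Z')\sim\mu(Mu,Mu')$ with $(X,X')\sim\gamma_{\cos\theta}$ at $L^2$ distance at most $\delta$. Then $\|Z_+-X_+\|_{L^2}\le\delta$ and $\|X_+\|_{L^2}=1/\sqrt2$, which gives the first claim. It also shows that the $L^2$ angle between $Z_+$ and $X_+$ is at most $\arcsin(\sqrt2\delta)\le3\delta$. The same holds for the primed pair.

By the arc-cosine formula [Cho and Saul, 2009], the angle $\Theta$ between $X_+$ and $X'_+$ satisfies
$$\cos\Theta-\cos\theta=\frac{\sin\theta-\theta\cos\theta}{\pi}=\frac{\theta^3}{\pi}\int_0^1\tau^2\,\frac{\sin\tau\theta}{\tau\theta}\,d\tau\ge\frac{\theta^3}{\pi^3}.$$
The last step holds because the integral decreases in $\theta\in[0,\pi]$ and equals $\pi^{-2}$ at $\pi$. Thus $\Theta\le\theta$, and so $\cos\Theta-\cos\theta\le\theta(\theta-\Theta)$. It follows that $\Theta\le\theta-\theta^2/\pi^3$. ∎

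**Lemma 4.5.** *Suppose that two chains of length $2T$ have input parts with $\|\xi_t-\xi'_t\|\le\lambda$ for $T<t\le2T$. Then*
$$\angle(u_{2T},u'_{2T})\le C\,(T^{-1}+\sqrt\lambda)^{1/2}.$$

*Proof.* For $t>T$ we have $u_t=(\sqrt{1-\|\xi_t\|^2}\,\hat z_t,\ \xi_t)$, where $\hat z_t$ is the normalization of $(Mu_{t-1})_+\neq0$. Replacing $\xi'_t$ by $\xi_t$ moves $u'_t$ by an angle at most $\pi\sqrt\lambda$. After this replacement, the angle between the two vectors is at most $\angle(\hat z_t,\hat z'_t)$. By Lemma 4.4, the angles $\theta_t=\angle(u_t,u'_t)$ therefore satisfy
$$\theta_t\le\theta_{t-1}-\theta_{t-1}^2/\pi^3+b,\qquad b=6\delta+\pi\sqrt\lambda .$$

The claim is trivial if $b>1/\pi$. Otherwise let $\bar\theta_t$ solve this recursion with equality, starting from $\bar\theta_T=\pi$. The recursion map is increasing on $[0,\pi]$ and maps that interval into itself. Hence $\bar\theta_t$ is nonincreasing and dominates $\theta_t$. Summing the $T$ equalities gives $T\bar\theta_{2T}^2/\pi^3\le\pi+Tb$. ∎

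*Proof of Theorem 2.3.* Let $T_*=\lfloor N^{c_0}\rfloor$. Intersect the events of Theorem 4.1 over all $T\le T_*$. The intersection has probability at least $1-e^{-\sqrt N}$. We take $c=c_0/10$.

Part (a) follows from Lemma 4.5 with $\lambda=0$ and $T=\min(\lfloor t/2\rfloor,T_*)$. Bounded values of $t$ are absorbed in $C$.

For (b), fix $T\ge1440$ for which (2) holds, and put $y_t=\|x\|^2/\|v_t\|^2$. By (1) and Lemma 4.4, for $t\ge T$,
$$\frac1{y_{t+1}}=\frac{\kappa_t}{y_t}+1,\qquad \kappa_t\in[\kappa_-,\kappa_+],\qquad \kappa_\pm=\sigma^2\big(\tfrac1{\sqrt2}\pm\delta\big)^2 .$$
So all limit points of $y_t$ lie in $[(1-\kappa_+)_+,(1-\kappa_-)_+]$. This interval is a point if $\kappa_-\ge1$. Otherwise its length is at most $\kappa_+/\kappa_--1\le C\delta$.

The input part of $v_t/\|v_t\|$ is $\sqrt{y_t}\,x/\|x\|$. Hence the input parts of two trajectories eventually differ by at most $C\sqrt\delta$. Lemmas 4.5 and 4.4 now give
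$$\limsup_t\angle(h_t,h'_t)\le CT^{-1/8}.\tag{6}$$
Taking $T=T_*$ proves (b). ∎

*Proof of Theorem 2.4.* The lower bound was proved in Section 4.1. The bound (6) used only (2). By Lemma 4.5, it also holds for nonvanishing trajectories without input. Apply Theorem 4.1 with a constant $T$ such that $CT^{-1/8}<\varepsilon$. ∎

*Proof of Theorem 2.5.* Work on the event used for Theorem 2.3. The first claim follows from (1) and (2) with $T=\min(t,T_*)$. It implies (a), since ReLU is $1$-Lipschitz.

For (b), take $T=T_*$. Classify the chains of length $2T$ by rounding their last $T$ input parts to a $T^{-2}$-net of the unit ball of $\mathbb R^m$. By Lemma 4.5, the set $S_{2T}(M)$ is covered by $(3T^2)^{mT}$ balls of radius $CT^{-1/2}$ with centers in $S_{2T}(M)$.

Let $u$ lie in the ball with center $u^*$, and put $\tau=T^{-1/3}$. If $(Mu)_i$ and $(Mu^*)_i$ have different signs, then
$$\sqrt N\,|(Mu^*)_i|\le\tau\qquad\text{or}\qquad\sqrt N\,|(Mu-Mu^*)_i|>\tau .$$
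By (2), the first holds for at most a fraction $C\tau+\delta^2/\tau^2\le C\tau$ of the indices. Since $\|M\|\le3$, the second holds for at most a fraction $C/(T\tau^2)=C\tau$. So each ball contributes at most $\exp(CN\tau\log T)$ patterns.

The number of balls obeys the same bound, because $mT\le N\tau$. We allow all $2^N$ patterns in each of the first $2T$ steps, and one extra pattern at each later step for the case $v_s=0$. By (1),
$$\log\mathcal R_t\le2TN\log2+CtNT^{-1/3}\log T .$$
This proves (b). ∎

## Conclusion

Weight sharing makes a scalar random ReLU network chaotic with constant probability. In the standard network with $N$ neurons, scrambling at a fixed angle has exponentially small probability. Even initial states and inputs chosen with full knowledge of the weights obey mean-field theory after a burn-in.

Two questions remain. The first is whether the worst-case rate $t^{-1/2}$ can be improved to the typical rate $t^{-1}$. The second is whether the motion inside the limiting cone, which has no stable fixed direction, is chaotic at a microscopic scale.

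## References

- J. Barbier and N. Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probab. Theory Related Fields*, 2019.
- L. Berlyand, R. Sarapin, Y. Shmalo, V. Slavin and S. Sodin. Randomly initialized autoencoders: fixed points and edge-of-chaos. arXiv:2608.14638, 2026.
- V. Chatziafratis, I. Panageas, C. Sanford and S. A. Stavroulakis. On scrambling phenomena for randomly initialized recurrent networks. *NeurIPS*, 2022. arXiv:2210.05212.
- Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
- C. Daskalakis, D. Rohatgi and M. Zampetakis. Constant-expansion suffices for compressed sensing with generative priors. *NeurIPS*, 2020.
- J. Dong, E. Börve, M. Rafayelyan and M. Unser. Asymptotic stability in reservoir computing. arXiv:2206.03854, 2022.
- N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, 2015.
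- S. Ghirlanda and F. Guerra. General properties of overlap probability distributions in disordered spin systems. *J. Phys. A*, 1998.
- Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.
- P. Hand and V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. *COLT*, 2018.
- B. Hanin and D. Rolnick. Complexity of linear regions in deep networks. *ICML*, 2019.
- S. Hayou, A. Doucet and J. Rousseau. On the impact of the activation function on deep neural networks training. *ICML*, 2019.
- K. He, X. Zhang, S. Ren and J. Sun. Delving deep into rectifiers. *ICCV*, 2015.
- J. Kadmon and H. Sompolinsky. Transition to chaos in random neuronal networks. *Phys. Rev. X*, 2015.
- T.-Y. Li and J. Yorke. Period three implies chaos. *Amer. Math. Monthly*, 1975.
- [MG] A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures. arXiv:2612.20278, 2026.
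- J.-C. Mourrat. Nonconvex interactions in mean-field spin glass models. *Probab. Math. Phys.*, 2021.
- D. Panchenko. Free energy in the Potts spin glass. *Ann. Probab.*, 2018.
- B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.
- B. Rider and C. Sinclair. Extremal laws for the real Ginibre ensemble. *Ann. Appl. Probab.*, 2014.
- H. Sompolinsky, A. Crisanti and H.-J. Sommers. Chaos in random neural networks. *Phys. Rev. Lett.*, 1988.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- G. Yang. Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. *NeurIPS*, 2019.

## A Omitted Proofs

### A.1 Proof of Lemma 4.2

Fix $\eta\in(0,1/2)$, and put $\beta=\eta^{-2}$ and $\epsilon=N^{-1/16}$. The letter $K$ denotes quantities bounded by $C(p/\eta)^C$.

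**Step 1: discretization.** Write $U=O\Sigma$, where $O$ has orthonormal columns and $\Sigma=(U^\top U)^{1/2}$. Round $O$, $\Sigma$ and $Z$ to $\eta$-nets, in operator norm, of their respective ranges. The rounded $U$ still has unit columns, and the square root of its Gram matrix is the rounded $\Sigma$. By (G1), both expectations in the lemma change by at most $Cp\eta$.

After rounding, $\log|\mathcal A|\le CpN\log(p/\eta)$, and $\Sigma$ takes at most $e^K$ values. Split $\mathcal A$ according to $\Sigma$. By (G2), the left expectation is at least the smallest of the left expectations of the classes, minus $KN^{-1/2}$. The right expectation can only increase when we restrict to a class. So we may assume that $\mathcal A$ is finite, of the above size, and that $U^\top U=Q$ is constant on it.

**Step 2: the interpolation.** For $E\in\mathbb R^{N\times p}$ with columns $E_t$, let
$$\ell(E)=\sum_ta_t\sqrt{\|E_t\|^2+\eta^2},\qquad Y(E)=\nabla\ell(E).$$
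The matrix $Y^\top Y$ lies in the compact convex set
$$\mathcal L=\{\Lambda\succeq0:\ \Lambda_{tt}\le a_t^2\text{ for all }t\},$$
and its entries are $K$-Lipschitz in $E$. For $(U,Z)\in\mathcal A$ and $s\in[0,1]$, put
$$E_s=\sqrt s\,MU+\sqrt{1-s}\,GQ^{1/2}-Z .$$

For two configurations let $R=(U^1)^\top U^2$. For indices $a<b$ put
$$\rho=R_{aa}+R_{bb},\qquad A=R_{ab}-R_{ba}.$$
Then $\rho+iA$ is the Hermitian product of $u^1_a+iu^1_b$ and $u^2_a+iu^2_b$. So $\rho^2$ and $\rho^2+A^2$ are positive semidefinite kernels on $\mathcal A$, both equal to $4$ on the diagonal.

Let $(P_j)$ list the following random functions on $\mathcal A$, at most $2p^2$ in number:

- the entries of $Y(E_s)^\top Y(E_s)$;
- for each $a<b$, two centered Gaussian processes with covariances $\rho^2/N$ and $(\rho^2+A^2)/N$, each independent of everything else.

With $H'$ an independent copy of $H$, define
$$\mathcal E=\ell(E_s)+(H\Lambda^{1/2}+\epsilon H')\cdot U+\sum_j\theta_jP_j,\qquad F(s,\Lambda,\theta)=-\frac1{\beta N}\log\sum_{\mathcal A}e^{-\beta N\mathcal E},$$
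and let $\bar F=\mathbb EF$. We have $\mathbb E\max_{\mathcal A}|P_j|\le K_0$ for some $1\le K_0\le K$, so $\bar F$ is $K_0$-Lipschitz in each $\theta_j$. For $\Lambda\in\mathcal L$ and $\|\theta\|_\infty\le3$, (G2) gives
$$\mathbb E|F-\bar F|\le KN^{-1/2}.\tag{7}$$

Set
$$\Phi(s)=\min_{\Lambda\in(1-s)\mathcal L,\ \theta}\Big\{\bar F(s,\Lambda,\theta)+\frac{K_0}{\epsilon}\sum_j(\theta_j-\epsilon)^2\Big\}.$$
The minimum is attained, and the first-order condition gives $\theta_j\in[\epsilon/2,3\epsilon/2]$ at every minimizer. In particular, $\Phi$ is continuous on $[0,1]$.

Fix $s\in(0,1)$ and a minimizer $(\Lambda,\theta)$, which is deterministic. Let $\langle\cdot\rangle$ denote the average over independent samples from the measure on $\mathcal A$ proportional to $e^{-\beta N\mathcal E}$. Superscripts label the samples.

**Step 3: the $P_j$ concentrate.** Put $c_j=-2K_0(\theta_j-\epsilon)/\epsilon$ and $\tau=N^{-1/4}$. Let $\theta^\pm$ be $\theta$ with coordinate $j$ shifted by $\pm\tau$. Minimality gives
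$$\bar F(\theta)-\bar F(\theta^\pm)\pm\tau c_j\le K_0\tau^2/\epsilon .$$
On the other hand,
$$\big\langle e^{\mp\beta N\tau(P_j-c_j)}\big\rangle=\exp\Big(\beta N\big[F(\theta)-F(\theta^\pm)\pm\tau c_j\big]\Big).$$
Jensen's inequality, the bound $e^{|x|}\le e^x+e^{-x}$ and (7) now yield
$$\mathbb E\langle|P_j-c_j|\rangle\le\frac{\log2}{\beta N\tau}+\frac{K_0\tau}{\epsilon}+\frac{K}{\tau\sqrt N}\le KN^{-3/16}.\tag{8}$$

**Step 4: the overlap is nearly symmetric.** Fix $a<b$, and write $A_{kl}$ for the value of $A$ on samples $k$ and $l$. Then $A_{12}=JU^1\cdot U^2$, where $J$ is the antisymmetric linear map given by $(JU)_b=u_a$, $(JU)_a=-u_b$, and zero in the other columns.

Condition on everything except $g=-\sqrt N H'$. The Gibbs weights depend on $g$ through the factor $e^{Bg\cdot U}$, where $B=\beta\epsilon\sqrt N$. The vector field $X(g)=J\langle U\rangle$ satisfies $\|X\|^2\le2$ and $\nabla X=BJ\operatorname{Cov}(U)$. Writing $\tilde U=U-\langle U\rangle$, the antisymmetry of $J$ gives
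$$\operatorname{tr}\big((\nabla X)^2\big)=-B^2\big\langle(J\tilde U^1\cdot\tilde U^2)^2\big\rangle .$$
The left side of (G4) is nonnegative, so $\mathbb E\langle(J\tilde U^1\cdot\tilde U^2)^2\rangle\le2/B^2$. The cyclic sum $A_{12}+A_{23}+A_{31}$ is unchanged when each $U^k$ is replaced by $\tilde U^k$. Hence
$$\mathbb E\langle|A_{12}+A_{23}+A_{31}|\rangle\le C/B.$$

Apply Heron's identity
$$2(x^2y^2+y^2z^2+z^2x^2)-x^4-y^4-z^4=(x+y+z)(y+z-x)(z+x-y)(x+y-z)$$
to $(A_{12},A_{23},A_{31})$. Since $|A|\le2$ and the samples are exchangeable,
$$\big|2\,\mathbb E\langle A_{12}^2A_{13}^2\rangle-\mathbb E\langle A_{12}^4\rangle\big|\le C/B.\tag{9}$$

Next let $P_j$ be one of the two Gaussian processes attached to $(a,b)$, with covariance $k/N$. Put $f=A_{12}^2$. Gaussian integration by parts gives
$$\mathbb E\langle fP_j^1\rangle=-\beta\theta_j\,\mathbb E\langle f\,(4+k_{12}-2k_{13})\rangle,\qquad \mathbb E\langle P_j\rangle=-\beta\theta_j\,\mathbb E\langle4-k_{12}\rangle .$$
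By (8), $|\mathbb E\langle fP_j^1\rangle-\mathbb E\langle f\rangle\,\mathbb E\langle P_j\rangle|\le KN^{-3/16}$. Dividing by $\beta\theta_j\ge\epsilon/2$, we obtain the Ghirlanda–Guerra relation
$$\big|2\,\mathbb E\langle fk_{13}\rangle-\mathbb E\langle fk_{12}\rangle-\mathbb E\langle f\rangle\,\mathbb E\langle k_{12}\rangle\big|\le KN^{-1/8}.$$
Subtracting the relations for $k=\rho^2+A^2$ and $k=\rho^2$ gives the same relation for $k=A^2$. Together with (9), this shows that $(\mathbb E\langle A_{12}^2\rangle)^2\le KN^{-1/8}$. Summing over $a<b$,
$$\mathbb E\langle\|R-R^\top\|\rangle\le KN^{-1/32}.\tag{10}$$

**Step 5: monotonicity.** Write $Y=Y(E_s)$ and $\Lambda'=\mathbb E\langle Y^\top Y\rangle\in\mathcal L$. By convexity, $\Lambda+r\Lambda'\in(1-s+r)\mathcal L$ for $r\in[0,s]$. Let $\hat Y$ be the gradient of $\mathcal E$ with respect to $E_s$, so that $\|\hat Y-Y\|\le K\epsilon$.

The rows of $E_s+Z$ are independent. Between two configurations, each row has cross-covariance $(sR+(1-s)Q)/N$. The process $H\Lambda^{1/2}\cdot U$ has covariance $\Lambda\cdot R/N$. Apply (G3). The single-configuration terms coming from $E_s$ vanish, because $R=Q$ on the diagonal. What remains is
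$$\frac{d}{dr}\Big|_{r=0^+}\bar F(s-r,\Lambda+r\Lambda',\theta)=\frac\beta2\,\mathbb E\Big\langle\big((\hat Y^1)^\top\hat Y^2-\Lambda'\big)\cdot(Q-R)\Big\rangle .$$

We make three replacements, at total cost $KN^{-1/32}$:

- $\hat Y$ by $Y$;
- $\Lambda'$ by $\frac12\big((Y^1)^\top Y^1+(Y^2)^\top Y^2\big)$, using (8);
- $Q-R$ by its symmetric part $\frac12(U^1-U^2)^\top(U^1-U^2)$, using (10).

The derivative becomes
$$-\frac\beta8\,\mathbb E\Big\langle\big[(Y^1-Y^2)^\top(Y^1-Y^2)\big]\cdot\big[(U^1-U^2)^\top(U^1-U^2)\big]\Big\rangle\le0,$$
since both factors are positive semidefinite. Therefore, for every $s\in(0,1)$,
$$\limsup_{r\downarrow0}\frac{\Phi(s-r)-\Phi(s)}{r}\le KN^{-1/32}.$$
As $\Phi$ is continuous, it follows that $\Phi(0)\le\Phi(1)+KN^{-1/32}$.

**Step 6: the endpoints.** We have $\min\mathcal E-Cp^2\eta\le F\le\min\mathcal E$, by the bound on $|\mathcal A|$ and the choice of $\beta$. The terms involving $H'$ and the $P_j$ change $\mathbb E\min\mathcal E$ by at most $K\epsilon$.

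At $s=1$, take $\Lambda=0$ and $\theta_j=\epsilon$. This gives
$$\Phi(1)\le\mathbb E\min_{\mathcal A}\sum_ta_t\|Mu_t-z_t\|+p\eta+K\epsilon .$$
At $s=0$, column $t$ of $\Lambda^{1/2}$ has norm at most $a_t$, so $H\Lambda^{1/2}\cdot U\ge-\sum_ta_t\|H^\top u_t\|$. This gives
$$\Phi(0)\ge\mathbb E\min_{\mathcal A}\sum_ta_t\big(\|g_t(U)-z_t\|-\|H^\top u_t\|\big)-Cp^2\eta-K\epsilon .$$
The total error is at most $Cp^2\eta+C(p/\eta)^CN^{-1/32}$. Choosing $\eta=N^{-c}$ with $c$ small completes the proof. ∎

### A.2 Proof of (3)

By (G1), $\mathbb E\|H_1\|\le(\sqrt m+\sqrt p)/\sqrt N\le C\sqrt p\,N^{-1/4}$.

For a law on $\mathbb R^2$ with bounded sixth moment, the empirical law of $N$ independent samples satisfies $\mathbb E\,d_2^2\le CN^{-1/2}$ [Fournier and Guillin, 2015, Theorem 1]. So for fixed $\alpha,\alpha'$, the distance in the definition of $\zeta$ has mean at most $CN^{-1/4}$.

This distance is $2$-Lipschitz in $\Gamma$, and $(1+\|\Gamma\|)$-Lipschitz in each of $\alpha$ and $\alpha'$. Apply (G2) to the at most $(3N)^{4p}$ pairs from a $1/N$-net of the unit sphere of $\mathbb R^{2p}$. The expected supremum is at most
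$$CN^{-1/4}+C\sqrt{p\log N/N}\le C\sqrt p\,N^{-1/4}.$$
This proves (3). ∎

### A.3 Proof of Proposition 2.6

Let $u$ be a fixed point with support $I$. Then $W_{II}u_I=\lambda u_I$ with $\lambda>0$ and $u_I>0$, and $W_{I^cI}u_I\le0$. Almost surely all eigenvalues of all the matrices $W_{II}$ are simple, and the last inequalities are strict. So on nonnegative vectors supported on $I$ and close to $u$, the map is multiplication by $W_{II}$ followed by normalization. If $W_{II}$ has an eigenvalue of modulus greater than $\lambda$, then $u$ is unstable.

Let $\pi_k$ be the probability that the spectral radius of a $k\times k$ matrix of independent standard real Gaussians is itself an eigenvalue. Rider and Sinclair [2014, Theorems 1.2 and 1.3 and the discussion following them] prove that $\pi_k\to0$.

Fix $I$ with $|I|=k$. The law of $W_{II}$ is invariant under conjugation by diagonal sign matrices. Hence its spectral radius is an eigenvalue with a positive eigenvector with probability at most $2^{1-k}\pi_k$. Given $W_{II}$, the condition $W_{I^cI}u_I<0$ has probability $2^{k-N}$. The expected number of stable fixed points is therefore at most
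$$2\sum_{k=1}^N\binom Nk2^{-N}\pi_k,$$
which tends to $0$. ∎
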